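\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\df}[1]{\textbf{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\title{Swap Envy-Freeness, Maximin Shares, and Efficiency\\ in Near-Feasible Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that strong notions of fairness for indivisible objects are compatible with efficiency when capacities may be slightly exceeded. For arbitrary preferences over a common set of bundles of at most $\Delta$ objects, there is an ordinally envy-free and ordinally efficient lottery over allocations that exceed each capacity by at most $\Delta-1$. Every realization gives each agent her exact maximin share, both of the supply and within every group of agents. When agents consume one object per period and have responsive preferences, every realization is also swap envy-free. The proof uses a market in which agents save a log-uniformly distributed amount. For the one-object-per-period problem with exact capacities and $n$ agents with additive utilities, we show that some allocation, not necessarily efficient, has all its envy removed by $O(\log^2 n)$ swaps, whatever the number of periods.
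\end{abstract}

\section{Introduction}

A college must house each of its students for four years. Suppose that Carmen would rather have Dev's four rooms than her own. The housing office would like to show her that the difference is small: if the two of them traded rooms in a single year, she would no longer envy him. An assignment for which this answer is always available is \df{swap envy-free (swapEF)}. The office would also like its assignment to be efficient.

Echenique, Goel and Lee (2025) study this problem and obtain these goals only in special cases. An alternating draft is swapEF for additive utilities and at most four periods. Efficiency and swapEF can be combined when all students have the same additive utility. For more general preferences, they turn to a weaker property, swap bounded envy, and give up efficiency.

We show that the office can have both, provided that it can find three additional rooms in each residence hall. It can in fact give a much stronger answer. Carmen may gather any group of students, pool their rooms with hers, and rearrange the rooms into new four-year packages as she pleases. One of the new packages will be such that no member of the group prefers it to what he or she already has. We call such an assignment \df{redivision-proof}. It gives each student her maximin share within every group. If preferences are responsive, then \emph{every} one-year trade that Carmen would like to make with Dev removes her envy.

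Our main result (Propositions~\ref{prop:main} and~\ref{prop:round}) is not specific to housing. It covers any finite set of admissible bundles, common to all agents, and any preferences over them. There is always an ordinally envy-free and ordinally efficient lottery, feasible in expectation, all of whose realizations are redivision-proof. It can be implemented while exceeding each capacity by at most $\Delta-1$, where $\Delta$ is the size of the largest bundle. In a suitable replica of the economy, a redivision-proof and efficient allocation exists with no excess at all. For instance, every instance with strictly positive additive utilities has a replica with an allocation that is efficient, envy-free up to any good (EFX), and groupwise maximin fair.

The argument rests on one idea. Agents shop in a market with equal incomes, but each must leave a random amount unspent, and the \emph{logarithm} of that amount is uniform on a long interval. There are finitely many bundles, so the amount is very unlikely to be of the same order of magnitude as the change left over from buying any of them. An agent's change is then far larger than the change left by any bundle that she prefers. Redividing bundles preserves total change, so some new bundle must be one that nobody in the group wants.

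Additional rooms are a small concession when halls are large, but not when every room is different. Our second result (Proposition~\ref{prop:exact}) addresses that case. With $n$ agents, additive utilities and exact capacities, there is an assignment in which any envy is removed by swaps in $O(\log^2 n)$ periods, however long the horizon. This result makes no claim of efficiency. We do not settle whether one swap always suffices with exact capacities, and we do not study incentives or computation.

\paragraph{Related Literature.}

SwapEF is due to Caragiannis and Narang (2024). Biswas and Barman (2018) obtain envy-freeness up to one good (EF1) under category constraints. Shoshan, Hazon and Segal-Halevi (2023) combine a relaxation of envy-freeness with efficiency under such constraints for two agents. Igarashi and Meunier (2025) do so for $n$ agents, with a number of reallocated items that grows with $n$. We know of no earlier bound on the number of same-period swaps that is polylogarithmic in $n$ and independent of the horizon.

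The work closest to our main result is Budish (2011) and Nguyen, Teytelboym and Vardi (2025). Budish's approximate competitive equilibrium guarantees EF1 and the maximin share computed for $n+1$ agents. Nguyen, Teytelboym and Vardi introduce equilibrium from random incomes, and obtain ordinal efficiency, ordinal envy-freeness and ex-post EF1 with an excess of $\Delta-1$. We take from them the use of one price vector with random budgets, and the arguments for the two ordinal properties. Our normalization of income follows the equilibria with slack of Mas-Colell (1992). What is new is the distribution of budgets and the ex-post fairness that it delivers. We can match either paper's bound on market-clearing error while obtaining the exact maximin share, its pairwise and groupwise versions, and the removal of envy by any desired transfer or swap.

EFX and the pairwise maximin share were introduced by Caragiannis et al.\ (2019), and the groupwise version by Barman et al.\ (2018). With exact capacities, maximin share allocations can fail to exist (Kurokawa, Procaccia and Wang, 2018). So can pairwise maximin share allocations for additive utilities (Aziz, 2026), and EFX allocations for monotone preferences (Akrami et al., 2026). Akrami et al.\ (2025) obtain the maximin share by duplicating goods, and ask about envy-based notions under such augmentation. Proposition~\ref{prop:round} gives one answer. When agents hold at most one copy of each good, the relevant form of EFX is the one ``without commons'' of Gafni et al.\ (2023).

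\section{Setup}

An allocation problem consists of
\begin{itemize}
\item a set of agents $\N=\{1,\dots,n\}$;
\item a set $\Ob$ of $m$ objects, with $q_o\in\mathbb Z_+$ copies of object $o$;
\item a finite set $X\subseteq\mathbb Z_+^{\Ob}$ of admissible bundles, each of size at most $\Delta\geq1$; and
\item a complete and transitive preference $\succeq_i$ over $X$ for each agent $i$.
\end{itemize}
We treat two conventions together. For vectors $B$ and $C$, the notation $B\sqsubseteq C$ means $B=C$ under \df{no disposal}, and $B\le C$ under \df{free disposal}. We assume throughout that $n\bar B\sqsubseteq q$ for some $\bar B$ in the convex hull of $X$.

An \df{allocation} is a function $\mu:\N\to X$. It is \df{feasible} if $\sum_i\mu(i)\sqsubseteq q$. Course allocation with individual schedule constraints is a special case: assume free disposal, include the empty bundle, and let each agent rank the schedules that she cannot take below it.

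In the \df{multi-dimensional environment}, $\Ob$ is the disjoint union of sets $O_1,\dots,O_T$, one per period, and $X=\prod_tO_t$. Thus $\Delta=T$. We write $(A_t,B_{-t})$ for the bundle that agrees with $A$ in period $t$ and with $B$ elsewhere.

\paragraph{Properties of preferences.}
In the multi-dimensional environment, $\succeq_i$ is \df{responsive} if each $O_t$ has a ranking, also written $\succeq_i$, such that $(o,B_{-t})\succeq_i(o',B_{-t})$ if and only if $o\succeq_io'$. A preference is \df{additive} if it is represented by $u_i(B)=\sum_oB_ou_i(o)$. We impose these properties only where stated.

\paragraph{Fairness.}
A multi-dimensional allocation is \df{swapEF} if, whenever $\mu(j)\succ_i\mu(i)$, some period $t$ satisfies
\[
(\mu_t(j),\mu_{-t}(i))\succeq_i(\mu_t(i),\mu_{-t}(j)).
\]
An allocation gives $i$ her \df{maximin share} if every feasible allocation contains a bundle $B$ with $\mu(i)\succeq_iB$.

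A \df{redivision} of bundles $A^1,\dots,A^k$ is a list $B^1,\dots,B^k\in X$ with $\sum_lB^l\sqsubseteq\sum_lA^l$. An allocation is \df{groupwise maximin fair} if, for every group and every member $i$, each redivision of the group's bundles contains a bundle $B$ with $\mu(i)\succeq_iB$. Pairwise maximin fairness is the case of groups of two.

Our notion is stronger, because the same bundle must serve for all members of the group. A \df{holding} is a pair $(i,A)\in\N\times X$.

\begin{definition}
A set of holdings is \df{redivision-proof} if, for every finite list $(i_1,A^1),\dots,(i_k,A^k)$ from the set, with repetitions allowed, every redivision of $A^1,\dots,A^k$ contains a bundle $B$ such that
\[
A^l\succeq_{i_l}B\qquad\text{for all } l=1,\dots,k .
\]
An allocation $\mu$ is redivision-proof if the set $\{(i,\mu(i)):i\in\N\}$ is.
\end{definition}

\begin{lemma}\label{lem:implies}
Let $\mu$ be redivision-proof, and let $A=\mu(i)$ and $B=\mu(j)$ for $i\neq j$.
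\begin{enumerate}
\item The allocation $\mu$ is groupwise maximin fair.
\item If $A',B'$ is a redivision of $A,B$ and $A'\succ_iA$, then $A\succeq_iB'$. In particular, if the transfer of an object $o$ from $j$ to $i$ is admissible and strictly benefits $i$, then $A\succeq_iB-o$.
\item In the multi-dimensional environment, $A\succeq_i(A_t,B_{-t})$ for some $t$. If preferences are responsive, this holds for every $t$ with $B_t\succ_iA_t$, and $\mu$ is swapEF.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two statements are immediate from the definition. For the third, the $T$ bundles $(A_t,B_{-t})$ are a redivision of $A$ together with $T-1$ copies of $B$. So one of them is no better for $i$ than $A$.

Now let preferences be responsive. If $B_t\succ_iA_t$, then $(B_t,A_{-t})\succ_iA$, and the second statement gives
\[
(B_t,A_{-t})\succ_iA\succeq_i(A_t,B_{-t}).
\]
Such a period exists whenever $B\succ_iA$.
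\end{proof}

The second statement is EFX, for those objects whose transfer is admissible and has positive value. The third implies swap bounded envy. It also implies EF1 if each period has an outside option that is ranked last, whatever the utility of that option.

\paragraph{Lotteries.}
A \df{lottery} $x$ gives each agent a distribution $x_i$ on $X$. Its expected use is $\bar q(x)=\sum_{i,B}x_i(B)B$, and it is feasible if $\bar q(x)\sqsubseteq q$. It is \df{ordinally envy-free} if $x_i$ first-order stochastically dominates every $x_j$ according to $\succeq_i$. It is \df{ordinally efficient} if no feasible lottery stochastically dominates it for every agent, and strictly for some agent. The holdings of $x$ are the pairs $(i,A)$ with $x_i(A)>0$. An allocation is \df{drawn from} $x$ if every $(i,\mu(i))$ is a holding of $x$.

\section{Fair allocation mechanisms}

\subsection{A market with scale-free savings}

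\begin{proposition}\label{prop:main}
Every allocation problem has a feasible lottery $x$ that is ordinally envy-free and ordinally efficient, and whose set of holdings is redivision-proof. Every allocation drawn from $x$ gives each agent her maximin share, and is not Pareto dominated by any of its redivisions.
\end{proposition}

Prices $p$ range over $\mathbb R^{\Ob}$ under no disposal, and over $\mathbb R_+^{\Ob}$ under free disposal. In either case, $B\sqsubseteq C$ implies $p\cdot B\le p\cdot C$. Each agent's income is the value of an equal share of the supply, plus one. Her \df{change} after buying $B$ is
\[
s(B)=1+p\cdot(q/n-B).
\]
Two facts will be used repeatedly. A redivision cannot lower total change. And any feasible allocation or lottery has expected total change at least $n$.

\begin{lemma}\label{lem:prices}
There is a feasible, ordinally envy-free lottery $x$ with the following property. For every $M>1$ there is a price vector, equal to zero on all objects with $\bar q_o(x)<q_o$, such that every holding $(i,A)$ of $x$ and every $B\in X$ satisfy:
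\begin{enumerate}
\item[(a)] $s(A)>0$;
\item[(b)] if $B\sim_iA$, then $s(B)\le s(A)$;
\item[(c)] if $B\succ_iA$, then $s(B)\le s(A)/M$ and $s(B)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $L\geq1$. Each agent must save an amount $\varepsilon$, where $\ln\varepsilon$ is uniform on $[-L,0]$. Let $G$ be the distribution function of $\varepsilon$. It is continuous, and
\begin{equation}\label{eq:scale}
G(a)-G(b)\le\frac{\ln(a/b)}{L}\qquad\text{for } a\geq b>0 .
\end{equation}
The agent buys a best bundle among those with $s(B)\geq\varepsilon$. When indifferent, she buys one with the most change. She can always buy something, since our assumption on $\bar B$ implies that some bundle has $s(B)\geq1$.

For an indifference class $I$ of agent $i$, let $b_I$ be the largest change of a bundle strictly better than $I$, with $b_I=-\infty$ if there is none. Let $a_I$ be the largest change of a bundle in $I$ or better. Her demand consists of the distributions that give each class $I$ probability $G(a_I)-G(b_I)$, and spread it over the bundles of largest change in $I$. These probabilities are continuous in $p$. So demand is nonempty and convex valued, and has a closed graph.

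Let an auctioneer choose prices, with $|p_o|\le L$ for all $o$, to maximize $p\cdot z$, where $z=\bar q(x)-q$. Kakutani's theorem gives a fixed point $(p^L,x^L)$, with excess demand $z^L$. Every purchase leaves positive change, so
\[
p^L\cdot z^L=\sum_{i,B}x_i^L(B)\,(1-s(B))\le n .
\]
Under no disposal, the left side equals $L\sum_o|z^L_o|$. Under free disposal, it equals $L\sum_o\max\{z^L_o,0\}$, and $p^L_o=0$ whenever $z^L_o<0$.

Let $L\to\infty$ along a subsequence on which $x^L$ converges, and call the limit $x$. Then $x$ is feasible. For large $L$, the vector $p^L$ vanishes on every object that $x$ does not exhaust.

To see ordinal envy-freeness, take an upper contour set $U$ of agent $i$ and let $a=\max_{B\in U}s(B)$. In $x^L$, agent $i$ buys from $U$ with probability $G(a)$. Any other agent can buy from $U$ only when her $\varepsilon$ is at most $a$, so does so with probability at most $G(a)$. The comparison is preserved in the limit.

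Finally, there is $\gamma>0$ such that $x_i^L(A)\geq\gamma$ for all holdings $(i,A)$ of $x$ and all large $L$ in the subsequence. Use the prices $p^L$, and let $I$ be the class of $A$. Then $G(a_I)-G(b_I)\geq\gamma$, so $s(A)=a_I>0$ and $b_I<1$. Statement (b) holds by the definition of demand. If $b_I>0$, then \eqref{eq:scale} gives $b_I\le e^{-\gamma L}s(A)$. So (c) holds once $e^{\gamma L}\geq M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take the lottery $x$ of Lemma~\ref{lem:prices}.

\textbf{(Redivision)} Consider a list of $k$ holdings, and use prices with $M>k$. Let $s^*$ be the largest change of a bundle in the list. By (a), total change is at least $s^*>0$. So every redivision contains a bundle $B$ with
\[
s(B)\geq s^*/k>s(A^l)/M\qquad\text{for all } l .
\]
By (c), $A^l\succeq_{i_l}B$ for all $l$.

\textbf{(Maximin share)} Every feasible allocation contains a bundle with change at least one. By (c), no agent strictly prefers it to any of her holdings.

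\textbf{(Efficiency)} By (a)--(c), replacing a holding by a weakly better bundle weakly lowers change, and replacing it by a strictly better one strictly lowers change. So no redivision of an allocation drawn from $x$ is a Pareto improvement.

The expected total change of $x$ is exactly $n$, since unexhausted objects are free. A lottery that stochastically dominates $x$ can be coupled with $x$ so that each agent always gets a weakly better bundle. If the dominance is strict for someone, its expected total change is below $n$, and it is not feasible.
\end{proof}

Budgets that are merely close to each other do not give (c). They allow the change from an envied bundle to be a fixed fraction of the agent's own change. Inequality \eqref{eq:scale} makes the probability of this event vanish, uniformly in prices.

\subsection{From lotteries to allocations}

The ex-post guarantees in Proposition~\ref{prop:main} depend only on the support of $x$, so any rounding that stays in the support preserves them. Let $\sigma$ be the largest squared Euclidean distance between admissible bundles. The \df{$N$-fold replica} has $N$ copies of each agent, supply $Nq$, and the same set $X$.

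\begin{proposition}\label{prop:round}
Let $x$ be the lottery constructed for Proposition~\ref{prop:main}.
\begin{enumerate}
\item There is a random allocation with marginals $x$ that always uses at most $q_o+\Delta-1$ copies of each object $o$.
\item Some allocation drawn from $x$ uses a vector of objects within Euclidean distance $\sqrt{\sigma m}/2$ of $\bar q(x)$.
\item Suppose that $X\subseteq\{0,1\}^{\Ob}$. Some allocation drawn from $x$ exceeds each capacity by $O(\sqrt{\Delta\log(2m)})$. If all capacities equal one and $k!>m$, some allocation drawn from $x$ uses each object fewer than $k$ times.
\item There is $N_0$ such that, for every multiple $N$ of $N_0$, the $N$-fold replica has a feasible allocation that is redivision-proof and Pareto efficient, and gives each agent her maximin share.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(Statement 1.)} Nguyen, Peivandi and Vohra (2016) prove this for every lottery over bundles of size at most $\Delta$ whose expected use is at most the integer vector $q$.

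\textbf{(Statement 2.)} Consider the polytope of lotteries with expected use $\bar q(x)$ and support inside that of $x$. At a vertex, agent $i$ has $d_i+1$ bundles in her support, where $\sum_id_i\le m$. Her bundle has total variance at most $\frac\sigma2\cdot\frac{d_i}{d_i+1}\le\sigma d_i/4$. Independent draws therefore have expected squared error at most $\sigma m/4$.

\textbf{(Statement 3.)} Apply Lemma~\ref{lem:couple}(a) below to the distributions $x_i$ and the map $B\mapsto B/\sqrt\Delta$, and take a union bound over objects. With unit capacities, independent draws use a given object at least $k$ times with probability at most $1/k!$.

\textbf{(Statement 4.)} Consider the feasible lotteries that have support inside that of $x$ and exhaust every object that $x$ exhausts. They form a nonempty rational polytope. Choose a rational point $x'$ in it, with common denominator $N_0$, and give bundle $A$ to $Nx'_i(A)$ copies of agent $i$. This allocation is feasible and redivision-proof. Its total change is $Nn$, so the maximin and efficiency arguments above apply unchanged.
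\end{proof}

The bound in Statement~2 is that of Budish (2011). Statement~3 gives $O(\log m/\log\log m)$ copies of each good, which Akrami et al.\ (2025) show to be necessary for the maximin share alone. Statement~4 extends to the usual model of additive goods, where bundles are unrestricted.

\begin{proposition}\label{prop:additive}
Suppose that agents have additive utilities and value each of $m$ goods strictly positively. Then some replica, in which an agent may hold any number of copies of a good, has a complete allocation that is Pareto efficient, groupwise maximin fair, and EFX.
\end{proposition}

\begin{proof}
Let $\rho$ bound all ratios $u_i(o)/u_i(o')$, let $k=\lfloor\rho m\rfloor+1$, and fix an integer $J>2km\rho$. Apply Proposition~\ref{prop:main} with free disposal, unit capacities and $X=\{0,\dots,J\}^{\Ob}$.

Some holding $(i,A)$ has size at most $m$. Suppose that a held bundle $B$ had $2k$ or more copies of one good. Moving $k$ of them to $A$ would create two admissible bundles that $i$ strictly prefers to $A$, which is impossible. So every held bundle has size below $2km$. All agents therefore strictly prefer $J$ copies of any good to every held bundle.

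Take the replica allocation of Proposition~\ref{prop:round}. A Pareto improvement, or a violation of redivision-proofness, that uses unrestricted bundles remains one after each coordinate is truncated at $J$. So neither exists. Efficiency implies that all goods are allocated, and Lemma~\ref{lem:implies} gives the rest.
\end{proof}

\subsection{Multi-dimensional environment}

We return to the housing problem, where an object is a type of room in a given year. The next result collects Lemma~\ref{lem:implies} and Propositions~\ref{prop:main} and~\ref{prop:round}, under free disposal.

\begin{proposition}\label{prop:dorm}
In a multi-dimensional environment, suppose that preferences are responsive and that each period has at least $n$ rooms. There is an ordinally envy-free and ordinally efficient lottery over allocations that exceed each capacity by at most $T-1$. Each of these allocations is swapEF, groupwise maximin fair, and Pareto efficient given the rooms that it uses. Each gives every agent her maximin share.
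\end{proposition}

An office with spare rooms can instead set aside $T-1$ rooms of each type, or all of them if there are fewer. If the remaining rooms can house everyone, Proposition~\ref{prop:dorm} applied to them yields allocations that respect the true capacities. The ordinal efficiency and maximin share guarantees then refer to the reduced supply.

For general preferences, the excess has to grow with the horizon.

\begin{example}
Let $n=T\geq2$ be a power of two. Each period has two objects, labeled $+1$ and $-1$, each with capacity $n/2$. Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. Agent $i$ ranks the bundles $h_i$ and $-h_i$ first, and is indifferent between them. The supply can be divided into $n/2$ copies of each, so her maximin share requires that she get one of them. By orthogonality, $\|\sum_i\pm h_i\|^2=T^2$ for every choice of signs. Some coordinate then has absolute value at least $\sqrt T$, so some capacity is exceeded by at least $\sqrt T/2$. Here the first bound in Proposition~\ref{prop:round}(3) is tight up to a factor of order $\sqrt{\log T}$.
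\end{example}

\section{Exact capacities}

Now let each period have exactly $n$ objects, with one copy of each. A feasible allocation is a bijection $\mu_t:\N\to O_t$ for each period.

\begin{proposition}\label{prop:exact}
There is an absolute constant $C$ with the following property. For any $n\geq2$ agents with additive utilities, and any $T$, there is a feasible allocation $\mu$ such that, for all $i$ and $j$, some set $S$ of at most $C\ln^2n$ periods satisfies
\begin{equation}\label{eq:goal}
\sum_{t\notin S}u_i(\mu_t(i))\geq\sum_{t\notin S}u_i(\mu_t(j)).
\end{equation}
\end{proposition}

We may drop from $S$ any period in which $i$ weakly prefers her own object. Swapping objects in the remaining periods of $S$ then removes her envy.

It is not enough to bound envy by the utility range of one period, as algorithms based on trading bundles do. Agents $i$ and $j$ may hold equally good objects whenever the range is large, and then no swap is worth much. We use randomness to ensure that any two bundles differ in many important periods. To keep envy small, we tilt the randomness toward each agent's preferences and correlate it across periods.

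\subsection{Correlating the periods}

We use the Gram--Schmidt walk of Bansal et al.\ (2019). For any vectors $b_e$ of Euclidean norm at most one, it gives random signs $\xi_e\in\{-1,1\}$ with $\E\exp\langle\theta,\sum_e\xi_eb_e\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$. As in Harshaw et al.\ (2024), append a separate unit coordinate to each $b_e$ and divide by $\sqrt2$. The resulting signs satisfy
\begin{equation}\label{eq:gs}
\E\exp\Big(\sum_e\xi_e\big(\alpha_e+\langle\theta,b_e\rangle\big)\Big)\le\exp\big(40\|\alpha\|^2+40\|\theta\|^2\big)
\end{equation}
for all $\alpha$ and $\theta$. In particular, they have mean zero. We combine this with the binary rounding of Lov\'asz, Spencer and Vesztergombi (1986). Write $\nu g$ for the mean of $g$ under $\nu$, and set $\kappa=2000$.

\begin{lemma}\label{lem:couple}
Let $\nu_1,\dots,\nu_T$ be distributions on finite sets, and let $F_t$ map the $t$-th set into the unit ball of a common Euclidean space. There is a random vector $(\omega_t)$ with marginals $\nu_t$ such that:
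\begin{enumerate}
\item[(a)] $\E\exp\langle\theta,\sum_t(F_t(\omega_t)-\nu_tF_t)\rangle\le\exp(\kappa\|\theta\|^2)$ for all $\theta$;
\item[(b)] $\E\exp\big(\frac1\kappa\sum_tg_t(\omega_t)\big)\le\prod_t(\nu_te^{g_t})^{1/\kappa}$ whenever each $g_t$ takes values in an interval of length one.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, we may assume that all probabilities are multiples of $2^{-R}$. Start from $\nu_t^R=\nu_t$, and for $r=R,\dots,1$ proceed as follows. Each $\nu_t^r$ has an even number of points whose probability is an odd multiple of $2^{-r}$. Pair them up. For a pair $e=(a,a')$, put $b_e=(F_t(a)-F_t(a'))/2$. Draw signs as in \eqref{eq:gs}, for all pairs and all $t$ at once, and move probability $\xi_e2^{-r}$ from $a'$ to $a$. This defines $\nu_t^{r-1}$. In the end, $\nu_t^0$ is a point mass at some $\omega_t$. The marginals are correct because the signs have mean zero.

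Round $r$ adds $2^{1-r}\sum_e\xi_eb_e$ to the sum in (a). Since $40\sum_{r\geq1}4^{1-r}<\kappa$, statement (a) follows.

For functions $h_t$, apply \eqref{eq:gs} with $\alpha_e=2^{-r}(h_t(a)-h_t(a'))$. Each paired point has probability at least $2^{-r}$, so $\|\alpha\|^2\le2^{1-r}\sum_t\nu_t^rh_t^2$. Conditionally on the earlier rounds,
\[
\E\exp\Big(\sum_t\nu_t^{r-1}h_t\Big)\le\exp\Big(\sum_t\nu_t^r\big(h_t+80\cdot2^{-r}h_t^2\big)\Big).
\]
Suppose that $|h_t|\le1/320$, and iterate this inequality for $r=1,\dots,R$. By induction, the successive functions lie between $h_t$ and $h_t+320h_t^2$, and so are at most $2|h_t|$ in absolute value. Thus
\[
\E\exp\Big(\sum_th_t(\omega_t)\Big)\le\exp\Big(\sum_t\nu_th_t+320\sum_t\nu_th_t^2\Big).
\]
In (b), we may assume that $\nu_tg_t=0$, so that $|g_t|\le1$. Then $\ln\nu_te^{g_t}\geq\ln(1+\nu_tg_t^2/3)\geq\nu_tg_t^2/6$. Take $h_t=g_t/\kappa$, and note that $320/\kappa\le1/6$.
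\end{proof}

\subsection{A ticket mechanism}

Give each agent $j$ a score $y_j(o)\in[-1/8,1/8]$ for each object, and let $h=\lfloor n/2\rfloor$. The objects of one period are assigned in three phases, of $n$ steps each.
\begin{enumerate}
\item The objects are put in a uniformly random order, one at a time. There are $n$ numbered tickets. The first $h$ carry consecutive pairs of objects in this order, and the others are blank.
\item Agents $1,\dots,n$ draw tickets in turn, without replacement. If agent $j$ draws the pair $\{o,o'\}$, she keeps $o$ with probability $\frac12+y_j(o)-y_j(o')$, and otherwise keeps $o'$.
\item The $n-h$ objects that nobody kept form a pool. Agents $1,\dots,n$ are called in turn, and each one with a blank ticket draws uniformly from the pool, without replacement.
\end{enumerate}
Let $\tilde y_j$ be $y_j$ minus its average in each period, and let $\beta=2nh/(n-1)^2\in[1,4]$.

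\begin{lemma}\label{lem:ticket}
For each agent $j$, let $\Phi_j$ map objects into the unit ball of $\mathbb R^\ell$. There is a random feasible allocation $\mu$ such that:
\begin{enumerate}
\item[(a)] for $o\in O_t$,
\[
\Pr[\mu_t(j)=o]=\frac1n\Big(1+\beta\tilde y_j(o)-\frac\beta n\sum_{c\in\N}\tilde y_c(o)\Big)\le\frac3n;
\]
\item[(b)] $\Pr[\mu_t(i)=o,\ \mu_t(j)=o']\geq1/(40n^2)$ for $i\ne j$ and distinct $o,o'\in O_t$;
\item[(c)] $\E\exp\big(\frac1\kappa\sum_tg_t(\mu_t)\big)\le\prod_t(\E e^{g_t(\mu_t)})^{1/\kappa}$ whenever each $g_t$ takes values in an interval of length one;
\item[(d)] with probability at least $9/10$, every coordinate of every sum $\sum_t\Phi_j(\mu_t(j))$ is within $O(\ln(nT\ell))$ of its mean.
\end{enumerate}
\end{lemma}

\begin{proof}
We run the mechanism in all periods in parallel. At each step we use Lemma~\ref{lem:couple} to correlate the $T$ moves, each of which keeps its correct distribution given its own period's history. Each period by itself therefore follows the ticket mechanism.

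\textbf{(a)} Given any distribution of tickets in which agent $c$ holds a pair, she keeps $o$ with probability $\pi_c(o)=\frac1n\big(1+\frac{2n}{n-1}\tilde y_c(o)\big)$. Conditioning on whether $j$'s ticket is blank,
\[
\Pr[\mu_t(j)=o]=\frac hn\pi_j(o)+\frac1n\Big(1-\frac h{n-1}\sum_{c\ne j}\pi_c(o)\Big).
\]
This is the stated formula. The upper bound follows from $|\tilde y_c|\le1/4$.

\textbf{(b)} If $n\geq4$, both agents hold pairs with probability at least $1/10$. Their pairs then contain $o$ and $o'$, respectively, with probability $4/(n(n-1))$. Each keeps that object with probability at least $1/4$. If $n\le3$, there is just one pair, and every assignment has probability at least $1/(2\,n!)$.

\textbf{(c)} Let $g_t^k$ be the logarithm of the expectation of $e^{g_t}$, given the first $k$ steps of period $t$. It takes values in the same interval as $g_t$. By Lemma~\ref{lem:couple}(b), $\exp(\frac1\kappa\sum_tg_t^k)$ is a supermartingale in $k$.

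\textbf{(d)} Consider one step. Let $\delta_{tj}$ be the change that it causes in the expectation of $\Phi_j(\mu_t(j))$, given the history of period $t$. Always $\|\delta_{tj}\|\le2$. In phases 2 and 3, let $c$ be the agent whose turn it is. In phase 1 there is no such agent. Define $r=n$ in phase 1, and $r=n-c+1$ in phase 2. In phase 3, let $r$ be the minimum over periods of the number of blank tickets held by agents $c,\dots,n$, or $1$ if this minimum is zero.

\begin{claim}
In every period, $\sum_{j\neq c}\|\delta_{tj}\|^2\le144/r$.
\end{claim}

To prove the claim, we bound $\|\delta_{tj}\|$ by comparing any two outcomes of the step. After phase 2, an agent with a blank ticket expects the average of $\Phi_j$ over the pool. Replacing two objects in the pool moves this average by at most $4/(n-h)\le8/n$.

In phase 1, couple the two continuations by exchanging the names of the two objects. At most two tickets differ, so the pools differ in at most two objects. Agent $j$ draws one of those tickets with probability at most $2/n$. Hence $\|\delta_{tj}\|\le12/n$.

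In phase 2, couple the continuations by exchanging the two tickets, if they differ. Besides $c$, at most one agent's draw is affected, and she is uniformly distributed among the later agents. The pools again differ in at most two objects. Hence $\|\delta_{tj}\|\le8/n$ for $j<c$, and $\|\delta_{tj}\|\le8/n+2/(n-c)$ for $j>c$.

In phase 3, suppose that $c$ draws from a pool of $r_t\geq r$ objects. Only the $r_t-1$ later holders of blank tickets are affected, each by at most $2/(r_t-1)$. Summing squares proves the claim in all three cases.

We can now specify the maps used in Lemma~\ref{lem:couple}. The vector $F_t$ has one block per agent, equal to $\delta_{tc}/13$ for $c$ and to $\sqrt r\,\delta_{tj}/13$ for the others. By the claim, $\|F_t\|\le1$.

Let $Z$ be a fixed coordinate of $\sum_t\delta_{tj}$. Given the past, $\E e^{\pm Z}$ is at most $e^{169\kappa}$ if $j=c$, and at most $e^{169\kappa/r}$ otherwise. Each agent has two turns. Put $V=2+\sum_{\text{steps}}1/r$. Multiplying over steps, and using Markov's inequality and a union bound, all the deviations in (d) are at most $169\kappa V+\ln(40n\ell)$ with probability at least $19/20$.

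The first two phases contribute $O(\ln n)$ to $V$. In any one period, the last $k$ agents hold fewer than $k/4$ blank tickets with probability at most $e^{-k/8}$, by Hoeffding's inequality for sampling without replacement. So, with probability at least $19/20$, this happens in no period for any $k\geq8\ln(20nT)$. Then $V=O(\ln(nT))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $K=\lceil C_0\ln^2n\rceil$, for a large absolute constant $C_0$ chosen at the end. No other constant depends on $C_0$. We find sets $S$ of size at most $12K$, so we may assume that $T>2K$. Condition \eqref{eq:goal} is closed in the utilities, and there are finitely many allocations and sets $S$. We may therefore also assume that no agent is indifferent between two objects of the same period. Write $\clip_W(a)$ for the point of $[-W,W]$ nearest to $a$.

\paragraph{Step 1: Important objects.}
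Add a constant to each $u_i$ in each period, so that a median object has utility zero. This does not affect \eqref{eq:goal}. Let $H_i$ consist of $Kn$ objects with the largest values of $|u_i|$, and let $\tau_i>0$ be the smallest of these values. Put $v_i=\clip_1(u_i/\tau_i)$. Then $|v_i|=1$ on $H_i$, and $v_i=u_i/\tau_i$ elsewhere.

\paragraph{Step 2: Shortening the horizon.}
A fractional assignment for period $t$ is a doubly stochastic matrix on $\N\times O_t$.

\begin{claim}\label{cl:short}
There is a set $R$ of at most $Kn^2+16n^9$ periods, including all those that meet some $H_i$, with the following property. We can fix an assignment in each period outside $R$, and choose a fractional assignment $(1+\zeta_j(o))/n$ with $|\zeta_j(o)|\le1/16$ in each period of $R$, so that for every $i$ all $n$ bundles have the same total $v_i$-value.
\end{claim}

To prove the claim, first put in $R$ the periods that meet some $H_i$, with $\zeta=0$. For a matrix $P$ on $\N\times O_t$, call $\big(\sum_oP_j(o)v_i(o)\big)_{i,j}\in\mathbb R^{n^2}$ its \emph{image}. The matrices with zero row and column sums have a basis of $(n-1)^2$ elementary matrices, each with four nonzero entries equal to $\pm1$. The coordinates of a matrix in this basis are its entries outside the last row and column.

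Consider the images of all elementary matrices of the remaining periods. Choose among them a basis of their span that has maximum volume. By Cramer's rule, each of the images is a combination of this basis with coefficients in $[-1,1]$. Move the at most $n^2$ periods involved to $R$. Do this $16n^7$ times in all. If the periods run out, take $\zeta=0$ and stop.

For the periods still outside $R$, consider the tuples of lotteries over assignments whose total image equals that of the uniform fractional assignments. They form a polytope cut out by $n^2$ equations from a product of simplices. At a vertex, at most $n^2$ of the lotteries are nondegenerate. Replace each of those by a single assignment.

The resulting error in the total image is a combination of at most $n^4$ elementary images, with coefficients in $[-1,1]$. In each of our $16n^7$ bases, it therefore has coefficients at most $n^4$ in absolute value. Cancel an equal fraction of it with each basis, by perturbing the uniform assignments in the corresponding periods. Each entry moves by at most $n^2\cdot n^4/(16n^7)=1/(16n)$. The total image is now that of the uniform assignment in every period, which proves the claim.

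\paragraph{Step 3: Scores.}
Sums over objects now run over the $m'=n|R|$ objects of the periods in $R$. Put $\Lambda=\ln(7m')$. Let $z_i$ be $v_i$ minus its average in each period. Then $1/2\le\max_o|z_i(o)|\le2$, where the lower bound comes from any period that meets $H_i$. Choose $w_i>0$ so that $f_i=w_iz_i$ satisfies
\begin{equation}\label{eq:norm}
\sum_o\sqrt{1+f_i(o)^2}=3m'.
\end{equation}
Then $1\le w_i\le6m'$. The function $a_i=\sinh^{-1}f_i$ satisfies $|a_i|\le\Lambda$, and \eqref{eq:norm} says that $\sum_o\cosh a_i(o)$ is the same for all agents. As with a proper scoring rule, each agent will prefer her own scores to anyone else's.

Let $W_i$ be the power of two in $[2w_i,4w_i)$, so that $|f_i|\le W_i$. Let $\ell=\lceil\log_2(24m')\rceil$. Apply Lemma~\ref{lem:ticket} to the periods in $R$, with
\[
y_j=\frac{a_j}{16\Lambda}+\frac{\zeta_j}{\beta},\qquad
\Phi_j=\frac1{\sqrt\ell}\Big(2^{-k}\clip_{2^k}f_j\Big)_{k=1,\dots,\ell}.
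\]
Together with the fixed periods, this gives a random feasible allocation $\mu$.

\paragraph{Step 4: Envy is small.}
Fix $i\ne j$, and let $Y=w_i\big(v_i(\mu(j))-v_i(\mu(i))\big)$, summed over all $T$ periods. By Claim~\ref{cl:short}, the fixed periods cancel the contribution of $\zeta$ to the mean of $Y$. Since $f_i$ averages to zero in each period, Lemma~\ref{lem:ticket}(a) and \eqref{eq:norm} give
\[
\E Y=\frac{\beta}{16\Lambda n}\sum_of_i(o)\big(a_j(o)-a_i(o)\big)=-\frac\beta{16\Lambda n}\sum_oD(o),
\]
where
\[
D=\cosh a_j-\cosh a_i-(a_j-a_i)\sinh a_i=\int_{f_i}^{f_j}\frac{\xi-f_i}{\sqrt{1+\xi^2}}\,d\xi .
\]
Write $f_i=g+\psi$, with $g=\clip_{W_i}f_j$. At each object, $g$ lies between $f_i$ and $f_j$. Integrating only as far as $g$, we get $D\geq\psi^2/(3W_i)$. With $Q=\frac1n\sum_o\psi(o)^2$,
\begin{equation}\label{eq:mean}
\E Y\le-\frac{Q}{48\Lambda W_i}.
\end{equation}

The random part of $Y$ is $g(\mu(j))+\psi(\mu(j))-f_i(\mu(i))$, with each term summed over $R$. The first term is $W_i\sqrt\ell$ times a coordinate of the sum of $\Phi_j$. The last is $W_i\sqrt\ell$ times a coordinate of the sum of $\Phi_i$. By Lemma~\ref{lem:ticket}(d), with probability at least $9/10$ both are within $O(W_i\Lambda^{3/2})$ of their means, for all $i$ and $j$.

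For the middle term, let $\lambda=1/(144\Lambda W_i)$. Since $|\psi|\le2W_i$, Lemma~\ref{lem:ticket}(c) applies to $g_t=\lambda\psi(\mu_t(j))$. Moreover, $\ln\E e^{g_t}\le\E g_t+\E g_t^2$, and $\sum_t\E g_t^2\le3\lambda^2Q$ by Lemma~\ref{lem:ticket}(a). By Markov's inequality, with probability at least $1-1/(10n^2)$,
\[
\psi(\mu(j))-\E\psi(\mu(j))\le3\lambda Q+\frac{\kappa\ln(10n^2)}\lambda=\frac Q{48\Lambda W_i}+O(W_i\Lambda^2).
\]
The term in $Q$ cancels against \eqref{eq:mean}. Divide by $w_i>W_i/4$. For an absolute constant $C_1$, with probability at least $8/10$,
\begin{equation}\label{eq:small}
v_i(\mu(j))-v_i(\mu(i))\le C_1\Lambda^2\qquad\text{for all } i,j .
\end{equation}

\paragraph{Step 5: Valuable swaps are plentiful.}
Call a period \emph{decisive} for $(i,j)$ if one of $\mu_t(i),\mu_t(j)$ is in $H_i$ and $v_i(\mu_t(j))-v_i(\mu_t(i))\geq1$. In each period, at least half of the objects have $v_i\geq0$, and at least half have $v_i\le0$. So at least $n|H_i\cap O_t|/4$ ordered pairs of objects make period $t$ decisive. By Lemma~\ref{lem:ticket}(b), the expected number of decisive periods is at least $K/160$. By Lemma~\ref{lem:ticket}(a), the expected number of objects of $H_i$ in any bundle is at most $3K$.

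Apply Lemma~\ref{lem:ticket}(c) to indicator functions and their negatives. This gives the usual Chernoff bounds, with exponents divided by $\kappa$. Thus, except with probability $2n^2e^{-\Omega(K)}$, every pair has at least $K/320$ decisive periods, and every bundle has at most $6K$ objects of each $H_i$.

Since $\Lambda=O(\ln n+\ln C_0)$, we can choose $C_0$ so that, for all $n\geq2$, this exceptional probability is at most $1/10$ and $K/320\geq C_1\Lambda^2$. Fix a realization that satisfies both counts and \eqref{eq:small}.

Given $i\neq j$, put $d_t=u_i(\mu_t(j))-u_i(\mu_t(i))$, and define $d'_t$ in the same way from $v_i$. Let $S$ be the set of periods in which $d_t>0$ and one of the two objects is in $H_i$. Then $|S|\le12K$.

For $t\notin S$ we have $d_t\le\tau_id'_t$. Indeed, either neither object is in $H_i$ and equality holds, or $d_t\le0$ and clipping moves the difference toward zero. For $t\in S$ we have $d'_t\geq0$, and $S$ contains all decisive periods. Therefore
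\[
\sum_{t\notin S}d_t\le\tau_i\Big(\sum_{t=1}^Td'_t-\sum_{t\in S}d'_t\Big)\le\tau_i\Big(C_1\Lambda^2-\frac K{320}\Big)\le0,
\]
which is \eqref{eq:goal}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Akrami, H., S. Barman, A. Eden, M. Feldman, A. Fiat, Y. Gal-Tzur, S. Rammohan and A. Sethia (2025): ``Maximin-Share Fairness via Resource Augmentation,'' arXiv:2502.09377.
\item Akrami, H., S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki and C. Weidenbach (2026): ``EFX Need Not Exist,'' arXiv:2604.18216.
\item Aziz, H. (2026): ``Pairwise Maximin Share Allocations Need Not Exist,'' arXiv:2609.06282.
\item Bansal, N., D. Dadush, S. Garg and S. Lovett (2019): ``The Gram--Schmidt Walk: A Cure for the Banaszczyk Blues,'' \emph{Theory of Computing}, 15.
\item Barman, S., A. Biswas, S. K. Krishnamurthy and Y. Narahari (2018): ``Groupwise Maximin Fair Allocation of Indivisible Goods,'' \emph{AAAI}.
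\item Biswas, A. and S. Barman (2018): ``Fair Division Under Cardinality Constraints,'' \emph{IJCAI}.
\item Budish, E. (2011): ``The Combinatorial Assignment Problem: Approximate Competitive Equilibrium from Equal Incomes,'' \emph{Journal of Political Economy}, 119.
\item Caragiannis, I., D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang (2019): ``The Unreasonable Fairness of Maximum Nash Welfare,'' \emph{ACM Transactions on Economics and Computation}, 7.
\item Caragiannis, I. and S. Narang (2024): ``Repeatedly Matching Items to Agents Fairly and Efficiently,'' \emph{Theoretical Computer Science}, 981.
\item Echenique, F., S. Goel and S. Lee (2025): ``Swap Bounded Envy,'' arXiv:2508.09290.
\item Gafni, Y., X. Huang, R. Lavi and I. Talgam-Cohen (2023): ``Unified Fair Allocation of Goods and Chores via Copies,'' \emph{ACM Transactions on Economics and Computation}, 11.
\item Harshaw, C., F. S\"avje, D. A. Spielman and P. Zhang (2024): ``Balancing Covariates in Randomized Experiments with the Gram--Schmidt Walk Design,'' \emph{Journal of the American Statistical Association}, 119.
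\item Igarashi, A. and F. Meunier (2025): ``Fair and Efficient Allocation of Indivisible Items under Category Constraints,'' arXiv:2503.20260.
\item Kurokawa, D., A. D. Procaccia and J. Wang (2018): ``Fair Enough: Guaranteeing Approximate Maximin Shares,'' \emph{Journal of the ACM}, 65.
\item Lov\'asz, L., J. Spencer and K. Vesztergombi (1986): ``Discrepancy of Set-Systems and Matrices,'' \emph{European Journal of Combinatorics}, 7.
\item Mas-Colell, A. (1992): ``Equilibrium Theory with Possibly Satiated Preferences,'' in \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}.
\item Nguyen, T., A. Peivandi and R. Vohra (2016): ``Assignment Problems with Complementarities,'' \emph{Journal of Economic Theory}, 165.
\item Nguyen, T., A. Teytelboym and S. Vardi (2025): ``Efficiency, Envy, and Incentives in Combinatorial Assignment,'' arXiv:2509.13198.
\item Shoshan, H., N. Hazon and E. Segal-Halevi (2023): ``Efficient Nearly-Fair Division with Capacity Constraints,'' \emph{AAMAS}.
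\end{list}

\end{document}
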